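# A Short Proof for Capacity Constrained Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacity constrained influence maximization (CIM) lets each initial adopter of a promotion recruit a bounded number of friends, with the goal of reaching the largest audience. The main theorem of S. Zhang et al. (KDD 2023) states that their algorithm RR-OPIM+ is $(1/2-\epsilon)$-approximate with probability at least $1-\delta$. We give a shorter proof for the same algorithm and the same constants. The greedy guarantee can be read as a comparison between the frequencies of two mutually exclusive events, so one application of Markov's inequality rules out any given poor solution. This replaces two concentration lemmas and the balancing of their errors. It also needs only half of the prescribed sample cap, which closes an off-by-one gap in the original argument. In addition, we prove the accompanying running time bound with a $\ln\ln(n/\epsilon)$ correction, show that the uncorrected bound can fail, and recover it with one extra stopping test.

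## 1 INTRODUCTION

An instance of CIM consists of a social network, a diffusion model, a set of $d$ *active participants* (APs), and a capacity $k$. Each AP may nominate up to $k$ friends as seeds, and the objective is the expected number of users whom the seeds activate. S. Zhang et al. [14] introduce the problem and solve it with RR-OPIM+. This algorithm runs a round-robin greedy on random reverse-reachable (RR) sets. It doubles the sample until either a statistical test certifies the result or an iteration limit is reached. Their main theorem [14, Theorem 5.4] is that the output is $(1/2-\epsilon)$-approximate with probability at least $1-\delta$.

The hard part is the last iteration, whose output carries no certificate. The proof in [14] follows IMM [12]. One lemma shows that the optimum is not underestimated, and a second shows that no poor solution is overestimated. Both $\epsilon$ and $\delta$ are divided between the lemmas, and the division of $\epsilon$ is tuned to equalize their sample sizes. This yields a threshold $\theta_{max}$. However, the last iteration is only guaranteed to hold $\theta_{max}/2$ samples. The shorter arguments known for influence maximization [10, 13, 15] need still more samples, so they do not cover this algorithm either.

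Our proof estimates neither spread in the last iteration. If the greedy returns $\mathcal T$, then the RR sets covered by $\mathcal T$ are at least as numerous as those covered by the optimum *and missed by* $\mathcal T$. For a poor $\mathcal T$, the second kind is the more likely one. Returning $\mathcal T$ therefore requires a biased coin to show its rarer side at least half of the time.

Our contributions are as follows.

- We identify the form of the classical greedy guarantee that compares two exclusive events. (Section 4)
- We derive the main theorem of [14] from it, for the unmodified algorithm. (Section 5)
- We prove a corrected form of the companion time bound [14, Theorem 5.5], without importing the analysis of OPIM-C [11]. (Section 5)

All proofs are in Appendix A. The complete proof of the main theorem is Appendix A.1.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $A\subseteq V$ be the set of $d$ APs. Diffusion takes place on the subgraph $P$ induced by $V\setminus A$, which has $n_p$ nodes and $m_p$ edges.

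### 2.1 Diffusion Models

We use the live-edge description of the two standard models [9]. In the independent cascade model, each edge is live independently with a given probability. In the linear threshold model, each node independently makes at most one incoming edge live, with probabilities given by the edge weights. The *spread* $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges of $P$, including $S$ itself. It is non-decreasing and submodular.

### 2.2 Influence Estimation

**RR sets.** A random RR set $R$ consists of the nodes that reach a uniformly random node of $P$ along live edges [1]. We say that $S$ *covers* $R$ if $S\cap R\ne\emptyset$. This means that $S$ reaches the random node, so

$$\Pr[S\text{ covers }R]=\sigma(S)/n_p. \tag{1}$$

For a collection of RR sets, $\Lambda(S)$ is the number of them covered by $S$. This function is also non-decreasing and submodular.

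**Tail bounds.** The only concentration result we quote is the textbook Chernoff bound [8, Theorem 2.1]. For a binomial variable $X$ with mean $\nu>0$ and any $t>0$,

$$\Pr[X\ge\nu+t]\le\exp\Big(-\frac{t^2}{2\nu+2t/3}\Big),\qquad \Pr[X\le\nu-t]\le\exp\Big(-\frac{t^2}{2\nu}\Big). \tag{2}$$

## 3 THE CIM PROBLEM

For $u\in A$, let $\mathcal C_u$ be the set of edges from $u$ to $V\setminus A$, and let $\mathcal C=\bigcup_u\mathcal C_u\neq\emptyset$. APs without such an edge are ignored. The spread and the coverage of a subset of $\mathcal C$ are those of its set of endpoints in $P$, called its *seeds*.

**Problem 1 (CIM [14]).** Call $\mathcal S\subseteq\mathcal C$ *feasible* if $|\mathcal S\cap\mathcal C_u|\le k$ for every $u\in A$. Find a feasible set of maximum spread.

Let $k_u=\min(k,|\mathcal C_u|)$. A set is *full* if it has exactly $k_u$ edges in each $\mathcal C_u$. The number of full sets is

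$$B=\prod_{u\in A}\binom{|\mathcal C_u|}{k_u}.$$

This is the product used in [14], where a factor with $|\mathcal C_u|<k$ must be read as 1. By monotonicity, we can fix an optimum $\mathcal S^*$ that is full. We write $\mathrm{OPT}=\sigma(\mathcal S^*)$ and call $\mathcal T$ *bad* if $\sigma(\mathcal T)<(1/2-\epsilon)\,\mathrm{OPT}$.

## 4 THE GREEDY ALGORITHM

For a set function $f$, write $f(\mathcal O\mid\mathcal T)=f(\mathcal O\cup\mathcal T)-f(\mathcal T)$.

**RR-Greedy [14].** Start with $\mathcal S=\emptyset$ and make $k$ passes over the APs. On its turn, AP $u$ adds an edge $e\in\mathcal C_u\setminus\mathcal S$ of largest gain $f(e\mid\mathcal S)$, if any edge remains. Let $\mathcal S^t$ be the set held after $t$ passes. The output $\mathcal S=\mathcal S^k$ is full.

The next lemma is the argument of Fisher, Nemhauser, and Wolsey [6], stopped one line before its usual conclusion $f(\mathcal S^*)\le2f(\mathcal S)$.

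**Lemma 4.1.** *If $f$ is non-decreasing and submodular with $f(\emptyset)=0$, then the output of RR-Greedy satisfies $f(\mathcal S^*\mid\mathcal S)\le f(\mathcal S)$.*

For $f=\Lambda$, the left side counts the RR sets covered by $\mathcal S^*$ but not by $\mathcal S$. Hence no RR set is counted on both sides.

## 5 THE SCALABLE IMPLEMENTATION

### 5.1 The Algorithm

We assume $0<\epsilon<1/2$ and $0<\delta<1$, since the guarantee is vacuous for larger values. RR-OPIM+ first picks a nonempty feasible set and counts its distinct seeds. We condition on this count $\chi$, which satisfies $1\le\chi\le\mathrm{OPT}$. With $L=\ln(6B/\delta)$, the parameters of [14] are

$$\theta_{max}=\frac{2n_p\Big(\frac12\sqrt{\ln(6/\delta)}+\sqrt{L/2}\Big)^2}{\epsilon^2\chi},\qquad \theta=\frac{\epsilon^2\theta_{max}}{n_p},\qquad i_{max}=\Big\lceil\log_2\frac{n_p}{\epsilon^2}\Big\rceil,\qquad a=\ln\frac{3i_{max}}{\delta}.$$

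Its confidence limits [14, Eqs. (3) and (4)], with the squares expanded and the common scaling factor removed, are

$$\mathrm{lo}(x)=x+\tfrac{2a}{3}-\sqrt{2ax+\tfrac{4a^2}{9}},\qquad \mathrm{hi}(x)=x+a+\sqrt{2ax+a^2}.$$

The algorithm keeps two independent collections of RR sets, with coverage functions $\Lambda_1$ and $\Lambda_2$. Let $\phi(\mathcal T)$ be $\Lambda_1(\mathcal T)$ plus, for each AP $u$, the $k_u$ largest values of $\Lambda_1(e\mid\mathcal T)$ over $e\in\mathcal C_u$.

> **Algorithm 1: RR-OPIM+ [14].** For $i=1,\dots,i_{max}$:
>
> 1. Extend each collection to $N_i=2^{i-1}\lceil\theta\rceil$ RR sets.
> 2. Compute $\mathcal S$ by RR-Greedy with $f=\Lambda_1$.
> 3. Set $U=\min\{2\Lambda_1(\mathcal S),\ \min_{0\le t<k}\phi(\mathcal S^t)\}$.
> 4. If $\mathrm{lo}(\Lambda_2(\mathcal S))\ge(1/2-\epsilon)\,\mathrm{hi}(U)$ or $i=i_{max}$, return $\mathcal S$.

### 5.2 Detailed Analysis

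**The last iteration.** The following lemma is the new step.

**Lemma 5.1.** *When RR-Greedy is run on $N$ independent RR sets, with $N$ fixed, its output is bad with probability at most $B\exp(-2\epsilon^2N\,\mathrm{OPT}/n_p)$.*

Before rounding, the last iteration holds $2^{i_{max}-1}\theta\in[\theta_{max}/2,\theta_{max})$ RR sets per collection. This falls short of the $\theta_{max}$ assumed in [14, Lemma 5.1], but it is enough for the bound above.

**Early termination.** As in [11, 14], the stopping test is sound because its limits solve the two equations that set the bounds in (2) equal to $e^{-a}$.

**Lemma 5.2.** *For a binomial variable $X$ with mean $\nu>0$, each of the events $\nu<\mathrm{lo}(X)$ and $\nu>\mathrm{hi}(X)$ has probability at most $e^{-a}$.*

**The guarantees.** A union bound now gives the main theorem.

**Theorem 5.3 (Theorem 5.4 of [14]).** *With probability at least $1-\delta$, RR-OPIM+ returns a feasible set $\mathcal S$ with $\sigma(\mathcal S)\ge(1/2-\epsilon)\,\mathrm{OPT}$.*

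For the running time, we assume that $P$ and the sets $\mathcal C_u$ are given as adjacency lists. Let $v^*$ be a node of largest spread in $P$. The bound stated in [14, Theorem 5.5] is $O(W(\delta))$, where

$$W(\delta)=\epsilon^{-2}\Big(kd\ln|\mathcal C|+\ln\frac1\delta\Big)\Big(n_p+m_p\frac{\sigma(\{v^*\})}{\mathrm{OPT}}\Big).$$

It omits the contribution of $\ln i_{max}$ to $a$.

**Theorem 5.4.** *Let $\delta<1/2$ and $|\mathcal C|\ge2$.*

*(i) RR-OPIM+ runs in expected time $O(W(\delta/i_{max}))$. This is $O(W(\delta))$ whenever $\ln i_{max}=O(kd\ln|\mathcal C|+\ln(1/\delta))$.*

*(ii) Without that condition, the bound $O(W(\delta))$ can fail.*

*(iii) If Line 4 also returns when $\Lambda_1(\mathcal S)\ge2L/\epsilon^2$, then Theorem 5.3 still holds and the expected time is always $O(W(\delta))$.*

The condition in (i) holds for the default setting $\epsilon=0.1$, $\delta=1/n$ of [14].

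## 6 ADDITIONAL RELATED WORKS

Borgs et al. [1] introduce RR sets, and later sample bounds for the greedy mainly take two forms. The first estimates every feasible set to within a fraction of $\epsilon\,\mathrm{OPT}$. It appears in TIM [13] and recently in Seddighin [10, Section 4] and Z. Zhang [15, Theorem 3.7], all for a cardinality constraint. This form is short but loses constants. For example, [15] uses $27nH/(\epsilon^2\mathrm{OPT})$ samples, where $H$ plays the role of $L$. The second form is the two-lemma argument of IMM [12], adopted in [11, 14]. For CIM, it gives a constant that tends to 1 as $\ln B$ becomes dominant. Lemma 5.1 gives the constant $1/2$ with one tail event per solution and no auxiliary error parameters. The constant matters here because the algorithm fixes its own sample size.

Huang et al. [7] reach the better ratio $1-1/e-\epsilon$ under a general matroid constraint, using a different algorithm. Chen [2] shows the danger of applying fixed-sample bounds at a data-dependent sample size. We apply them only at the deterministic sizes $N_i$.

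Most of our tools are classical. Lemma 4.1 is from [6], the product of weights in Lemma 5.1 is Chernoff's method [3], and Lemma 5.2 restates bounds from [11]. The cost of an RR set is computed as in [13]. The extra test in Theorem 5.4(iii) follows the count-based stopping rule of Dagum et al. [5]. What we add is the use of Lemma 4.1 as a test between exclusive events, which we have not seen in earlier analyses of RR sets.

## 7 CONCLUSIONS

The guarantee of RR-OPIM+ follows from one greedy inequality, one biased-coin estimate, and the Chernoff bound that defines its stopping test. Keeping the greedy inequality in its marginal form both shortens the proof and supplies the factor of two that the last iteration needs.

## A APPENDIX

We regard both sequences of RR sets as drawn in advance, so that every iteration is defined whether or not it is executed.

### A.1 Proofs

**Proof of Lemma 4.1.** Both $\mathcal S$ and $\mathcal S^*$ are full, so we can match each $e\in\mathcal S^*\setminus\mathcal S$ with a distinct $e'\in\mathcal S\setminus\mathcal S^*$ of the same AP. When $e'$ was selected, $e$ was available. The gain of $e'$ was therefore at least that of $e$ at the time, which is at least $f(e\mid\mathcal S)$. Let $g$ be the total gain of the edges of $\mathcal S\setminus\mathcal S^*$ at their selection. By submodularity,

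$$f(\mathcal S^*\mid\mathcal S)\le\sum_{e\in\mathcal S^*\setminus\mathcal S}f(e\mid\mathcal S)\le g\le f(\mathcal S).\qquad\square$$

**Proof of Lemma 5.1.** Let $r=\mathrm{OPT}/n_p$, and fix a bad full set $\mathcal T$. Give an RR set the weight

- $1+2\epsilon$ if $\mathcal T$ covers it,
- $1/(1+2\epsilon)$ if $\mathcal S^*$ covers it and $\mathcal T$ does not,
- $1$ otherwise.

By (1), the first case has probability $p\le(1/2-\epsilon)r$, and the second has probability $q\ge r-p\ge(1/2+\epsilon)r$. The mean weight is thus

$$1+2\epsilon p-\frac{2\epsilon q}{1+2\epsilon}\le1+(\epsilon-2\epsilon^2)r-\epsilon r=1-2\epsilon^2r.$$

If RR-Greedy returns $\mathcal T$, then by Lemma 4.1 the product of the $N$ weights is at least 1. By independence and Markov's inequality, this has probability at most $(1-2\epsilon^2r)^N\le\exp(-2\epsilon^2rN)$. Sum over the at most $B$ choices of $\mathcal T$. $\square$

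**Proof of Lemma 5.2.** The number $\mathrm{lo}(x)\le x$ is the smaller root $y$ of $(x-y)^2=a\,(2y+2(x-y)/3)$. Let $x$ be the least possible value of $X$ with $\nu<\mathrm{lo}(x)$, if there is one. Then $t=x-\nu$ is positive and $t^2>a(2\nu+2t/3)$, so (2) gives $\Pr[X\ge x]\le e^{-a}$.

Likewise, $\mathrm{hi}(x)\ge x$ is the larger root $y$ of $(y-x)^2=2ay$. Let $x$ be the greatest possible value of $X$ with $\nu>\mathrm{hi}(x)$, if there is one. Then $t=\nu-x$ is positive and $t^2>2a\nu$, so $\Pr[X\le x]\le e^{-a}$. $\square$

**Proof of Theorem 5.3.** In every iteration,

$$\Lambda_1(\mathcal S^*)\le U\le2\Lambda_1(\mathcal S). \tag{3}$$

Indeed, $\Lambda_1(\mathcal S^*)\le\Lambda_1(\mathcal T)+\Lambda_1(\mathcal S^*\mid\mathcal T)$ for every $\mathcal T$. The right side is at most $\phi(\mathcal T)$ by submodularity, and for $\mathcal T=\mathcal S$ it is at most $2\Lambda_1(\mathcal S)$ by Lemma 4.1.

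Apply Lemma 5.2 to $\Lambda_1(\mathcal S^*)$, and also to $\Lambda_2(\mathcal S)$, which is binomial given the first collection. Since $\mathrm{hi}$ is increasing, except with probability $2i_{max}e^{-a}=2\delta/3$ all iterations satisfy

$$\mathrm{hi}(U)\ge N_i\,\mathrm{OPT}/n_p\qquad\text{and}\qquad\mathrm{lo}(\Lambda_2(\mathcal S))\le N_i\,\sigma(\mathcal S)/n_p.$$

In that case, no bad set passes the inequality in Line 4. Finally,

$$N_{i_{max}}\ge\frac{\theta_{max}}2\ge\frac{n_pL}{2\epsilon^2\,\mathrm{OPT}}. \tag{4}$$

By Lemma 5.1, the set of the last iteration is bad with probability at most $Be^{-L}=\delta/6$. The total failure probability is at most $5\delta/6$. $\square$

### A.2 More Results

**Proof of Theorem 5.4(i).** Set $K=L+a$, $\tau=\epsilon/12$, $N^\circ=9Kn_p/(\tau^2\mathrm{OPT})$, and $z_i=N_i/N^\circ$. Consider an iteration with $z_i\ge1$, and let $\mu=N_i\mathrm{OPT}/n_p$, so that $\tau^2\mu=9Kz_i$. Call the iteration *accurate* if the $2B$ counts $\Lambda_j(\mathcal T)$, for $j\in\{1,2\}$ and full $\mathcal T$, are all within $\tau\mu$ of their means. These means are at most $\mu$.

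*An accurate iteration returns.* Let $x=\Lambda_1(\mathcal S)$ and $y=\Lambda_2(\mathcal S)$. Then $x,y\le2\mu$, $y\ge x-2\tau\mu$, and $a\le\tau^2\mu$. Together with (3), this gives

$$\mathrm{lo}(y)\ge y-\sqrt{2ay}\ge x-4\tau\mu,\qquad \frac\mu2\le\mathrm{hi}(U)\le2x+2a+\sqrt{4ax}\le2x+4\tau\mu.$$

Hence $\mathrm{lo}(y)\ge\mathrm{hi}(U)/2-6\tau\mu\ge(1/2-\epsilon)\,\mathrm{hi}(U)$.

*Late iterations are unlikely.* The cost of an RR set may be correlated with the stopping time, so we condition on the set $R$ at any one fixed position. Replacing $R$ by an independent copy changes each count by at most $1\le\tau\mu/2$. The new counts are binomial and independent of $R$. By (2), each is more than $\tau\mu/2$ from its mean with probability at most $2\exp(-\tau^2\mu/9)$. Since $4B\le e^K$ and $K\ge1$,

$$\Pr[\text{iteration }i+1\text{ is executed}\mid R]\le4Be^{-Kz_i}\le e^{1-z_i}. \tag{5}$$

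The bound $e^{1-z_i}$ holds trivially when $z_i<1$.

*The cost of an iteration.* Let $\omega(R)$ be one plus the total in-degree in $P$ of the nodes of $R$. Then $|R|\le\omega(R)$, and a reverse search generates $R$ in time $O(\omega(R))$. By (1),

$$\mathbb E[\omega(R)]\le\bar\omega:=1+m_p\,\sigma(\{v^*\})/n_p.$$

For each candidate seed, keep a list of the RR sets containing it and a count of those still uncovered. Each RR set triggers updates only when it is first covered. Each pass, including the computation of $\phi$ by linear-time selection, takes a further $O(|\mathcal C|)$ time. An iteration therefore costs $O(k|\mathcal C|+\sum_R\omega(R))$, where the sum is over its $2N_i$ RR sets.

*The total cost.* By (5), the terms $\omega(R)$ contribute in expectation

$$O\Big(\bar\omega N_1+\bar\omega N^\circ\sum_iz_ie^{-z_i}\Big)=O(\bar\omega N^\circ).$$

Here $N_1\le4L\le N^\circ$, and the sum is bounded because the $z_i$ double. As $B\le|\mathcal C|^{kd}$ and $\mathrm{OPT}\ge1$, we have $\bar\omega N^\circ=O(W(\delta/i_{max}))$.

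The remaining cost is $O(n_p+i_{max}k|\mathcal C|)$. Let $h=\max_u|\mathcal C_u|\le\min(n_p,|\mathcal C|)$. Then $|\mathcal C|\le dh$ and

$$h\ln n_p=h\ln h+h\ln(n_p/h)\le n_p\ln|\mathcal C|+n_p.$$

Since $i_{max}=O(\epsilon^{-2}(1+\ln n_p))$, this cost is $O(\epsilon^{-2}kd\,n_p\ln|\mathcal C|)=O(W(\delta))$. $\square$

**Proof of Theorem 5.4(ii).** Let $P$ be a directed cycle whose edges are always live. Take one AP with two friends in $P$, $k=1$, and $\epsilon=\delta=1/4$, so that $W(\delta)=O(n_p)$. Since $\mathrm{lo}(y)\le0$ for $y\le2a/3$, an early return requires $N_i>2a/3=\Omega(\ln\ln n_p)$. The last iteration has $N_i\ge\theta_{max}/2\ge n_p$, because $\chi=1$. Every RR set has $n_p$ nodes, so generating the sets takes time $\Omega(n_p\ln\ln n_p)$ in either case. $\square$

**Proof of Theorem 5.4(iii).** For the running time, repeat the proof of (i) with $K=L$. An accurate iteration with $z_i\ge1$ now returns by the new test, because (3) gives $\Lambda_1(\mathcal S)\ge\mu/4\ge2L/\epsilon^2$. The rest is unchanged, and now $\bar\omega N^\circ=O(W(\delta))$.

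For correctness, let $\mu_0=L/(2\epsilon^2)\ge2L$, and call iteration $i$ *small* if $N_i\mathrm{OPT}/n_p<\mu_0$. By (4), the last iteration is not small. A bad output requires one of three events.

- A bad set passes the original inequality in Line 4. As before, this has probability at most $2\delta/3$.
- A small iteration passes the new test. Then some full $\mathcal T$ has $\Lambda_1(\mathcal T)\ge4\mu_0$ in the last small iteration. By (2) with $t=3\mu_0$, this has probability at most $Be^{-9\mu_0/4}\le Be^{-2L}\le\delta/36$.
- An iteration that is not small computes a bad set. By Lemma 5.1, this has probability at most $\sum_{j\ge0}Be^{-2^jL}\le\frac\delta6\sum_{j\ge0}6^{-j}=\delta/5$.

These probabilities sum to less than $\delta$. $\square$

**The curvature bound.** The original proof passes through the ratio $1/(1+\gamma)$ for RR-Greedy with $f=\sigma$ [14, Theorem 4.3]. We do not need it, but it follows from the proof of Lemma 4.1 by the standard curvature argument [4].

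Suppose that $\gamma\in[0,1]$ satisfies $\sigma(e\mid\mathcal T)\ge(1-\gamma)\sigma(e\mid\mathcal T')$ whenever $\mathcal T'\subseteq\mathcal T$, the set $\mathcal T\setminus\mathcal T'$ is feasible, and $e\notin\mathcal T$. Adding the edges of $\mathcal S\setminus\mathcal S^*$ to $\mathcal S^*$ in their order of selection gives

$$\mathrm{OPT}+(1-\gamma)g\le\sigma(\mathcal S^*\cup\mathcal S)\le\sigma(\mathcal S)+g.$$

Hence $\mathrm{OPT}\le\sigma(\mathcal S)+\gamma g\le(1+\gamma)\,\sigma(\mathcal S)$.
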